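# Distributed Online Submodular Maximization with Restricted Sampling: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a team of agents that maximizes monotone submodular objectives online under a partition matroid constraint, when only certain sets may be sampled. A sampling region prescribes which agents may take part in a sample and what fraction of its budget each of them uses. For every region that is a finite union of rational boxes, we determine the optimal approximation ratio and show that linear programs compute it to any accuracy. The dual solutions yield a distributed algorithm with $\mathcal O(\sqrt T)$ regret and no sampling violation. The primal solutions yield objectives on which any larger ratio requires exponentially many samples. We solve the programs in two cases. If each sample must stay within one neighborhood of a graph with fractional domination number $\tau$, the optimal ratio is exactly $1/(\tau+1/(e-1))$, and restricting the sample sizes changes only the second summand. If the team reward at full budget is also observed, the ratio rises to an explicit value $1/2+(1+o(1))/(8\tau)$.

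## 1. Introduction

Maximizing a monotone submodular function under a partition matroid constraint is a standard model of multi-agent sensing and task allocation. The ratio $1-1/e$ is attainable [2], and it is optimal with polynomially many function values [3]. Du et al. [1] study the distributed online version. Their bandit algorithm has $\mathcal O(T^{8/9})$ $(1-1/e)$-regret, and a progressively bounded rounding scheme limits the expected number of over-budget samples to $\mathcal O(T^{7/9})$. For a single learner, it is known that $\widetilde{\mathcal O}(T^{2/3})$ regret needs no over-budget sample, under partition matroids [4] and under general matroids [5, 6].

The samples in [1] have two further features, which are not counted as violations. First, they combine the actions of all agents, gathered by consensus. Second, the rounding bound rises from nearly zero to nearly one, so most samples leave part of each budget idle. Either feature can be inadmissible. A robot may be able to evaluate only its neighbors' actions, and a monitoring system may have to keep a minimum number of devices running. We therefore ask: *if the designer specifies which samples are violations, what is the best ratio attainable without any violation?*

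The closest result is due to Pedramfar and Aggarwal [7]. They prove that the optimal ratio is $1/2$ when only bases may be queried, as opposed to $1-1/e$ for independent sets. They also treat curvature and weak submodularity, which we do not. Their two query models correspond to two particular sampling regions. Locality has mostly been studied through particular algorithms [8, 9, 10]. For instance, greedy selection on an information graph with fractional independence number $\alpha^*$ guarantees $1/(\alpha^*+1)$ [9]. Access to sets of bounded size is considered in [11]. To our knowledge, the optimal ratio was not known for general regions, for intermediate restrictions on sample size, or for neighborhood sampling.

Our contributions are as follows.

(i) We associate a number $\rho(\Lambda)$ with each sampling region $\Lambda$. A distributed algorithm approaches this ratio with one non-violating sample per round and $\mathcal O(\sqrt T)$ regret (Theorem 1).

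(ii) We prove that exceeding $\rho(\Lambda)$ by a constant requires a number of samples exponential in the smallest budget, even for centralized algorithms (Theorem 2).

(iii) We evaluate $\rho(\Lambda)$ for every family of admissible coalitions and every common list of admissible loads (Theorem 3). We also evaluate it when local samples are supplemented by the team reward (Theorem 4).

Several ingredients come from earlier work. Weighted averages over random subsets are the potentials of non-oblivious local search [12, 13]. Comparators are treated as exchange policies, with leave-one-out gains, in [5]. Playing a stationary distribution is the device of [14], and the inequality behind our algorithm resembles the feasible linearizations of [6]. The hidden set, logarithmic cutoff and concave correction in our lower bound follow the symmetry-gap method [15]; see also [7]. Linear programs also appear in utility design [16] and in a recent threshold for non-monotone objectives [17]. The main new step is a construction that turns a primal solution into a hard instance for an arbitrary region.

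**Notations:** Let $[I]=\{1,\dots,I\}$. The vectors $e_i$, $\mathbf 1_E$ and $\mathbf 1$ are a unit vector, the indicator of $E$ and the all-ones vector. The order $\preceq$ is coordinatewise, and $|z|$ is the coordinate sum of $z\succeq0$. We write $S+a$ and $S-a$ for insertion and deletion, and $f(a\mid S)=f(S+a)-f(S)$.

## 2. Problem Statement and Preliminaries

### 2.1 Online Maximization with a Sampling Region

Agent $i\in[I]$ has a set $\mathcal A_i$ of $N_i$ actions and a budget $1\le\kappa_i\le N_i$. The sets $\mathcal A_i$ are disjoint. Put $N=\sum_iN_i\ge2$, $\kappa=\sum_i\kappa_i$ and $M=\sum_i\kappa_iN_i$. The *load* of a set $S$ is
$$\ell(S)=\big(|S\cap\mathcal A_i|/\kappa_i\big)_{i\in[I]},$$
and the feasible sets form the partition matroid $\mathcal I=\{S:\ell(S)\preceq\mathbf 1\}$. The objectives $f^1,\dots,f^T$ are fixed in advance. They are normalized, monotone and submodular on all sets, and at most one on $\mathcal I$.

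**Definition 1 (Sampling region).** A sampling region $\Lambda\subseteq[0,1]^I$ is a finite union of closed axis-parallel boxes with rational corners. The boxes may be degenerate. A sample $X$ is *violating* if $\ell(X)\notin\Lambda$.

At time $t$, the team executes $S^t\in\mathcal I$ and may observe $f^t(X^t)$ for one sample $X^t$. As in [1, Remark 1], it learns only from its samples. We also consider the *played-sample model*, in which a sample must be the executed set. The $\rho$-regret is
$$\mathcal R_T(\rho)=\rho\max_{O\in\mathcal I}\sum_{t=1}^Tf^t(O)-\sum_{t=1}^Tf^t(S^t).$$
The notion of violation in [1] corresponds to $\Lambda=[0,1]^I$, and base-only sampling corresponds to $\Lambda=\{\mathbf 1\}$.

### 2.2 Profiles and the Threshold

A function $h$ on a product of subsets of $\mathbb R$ is *monotone DR-submodular* if
$$h(z+se_j)-h(z)\ge h(z'+se_j)-h(z')\ge0$$
whenever $z\preceq z'$, $s\ge0$ and the four points lie in its domain. Such a function is concave along nonnegative directions.

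**Definition 2 (Stable profile).** A *profile* is a Lipschitz, monotone DR-submodular function $h(x,y)$ on $\{0,1\}^I\times[0,1]^I$ with $h(0,0)=0$. For $y_i>0$, let
$$\delta_i(h,y)=h(e_i,y)-h(0,y)-\partial_i^-h(0,y),$$
where $\partial_i^-$ is the left derivative in $y_i$. The profile is *$\Lambda$-stable* if $\delta_i(h,y)\le0$ for all $y\in\Lambda$ and all $i$ with $y_i>0$. The *threshold* of $\Lambda$ is
$$\rho(\Lambda)=\inf\{h(0,\mathbf 1):\ h\text{ is }\Lambda\text{-stable},\ h(\mathbf 1,0)=1\}.\tag{1}$$

One may read $h(x,y)$ as the value of a fraction $y_i$ of each agent's current decision, together with the optimal decisions of the agents having $x_i=1$. Stability says that no admissible load reveals an advantage of optimal actions over current ones.

Call an integer $D\ge1$ a *mesh* of $\Lambda$ if the corners of its boxes lie in $\mathbb Y_D=\{0,1/D,\dots,1\}^I$. Define *grid profiles* as above, on the domain $\{0,1\}^I\times\mathbb Y_D$. Let $\rho_D$ be the value of (1) over grid profiles, with the constraints
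$$\delta_i^D(h,y):=h(e_i,y)-h(0,y)-D\big[h(0,y)-h(0,y-e_i/D)\big]\le0$$
for $y\in\Lambda\cap\mathbb Y_D$ and $y_i>0$. This is a finite linear program.

**Lemma 1.** *For every mesh $D$, the following statements hold.*

*i) $\rho_D\le\rho(\Lambda)\le(1+1/D)\rho_D$, and $\rho_D=\rho(\Lambda)$ if $\Lambda$ is finite.*

*ii) There are weights $w_{i,y}\ge0$, indexed by the above constraints, such that every grid profile satisfies*
$$h(0,\mathbf 1)+\sum_{i,y}w_{i,y}\,\delta_i^D(h,y)\ge\rho_D\,h(\mathbf 1,0).\tag{2}$$
*Any such weights have $\sum_yw_{i,y}\le1$ for every $i$.*

*Proof.* See Appendix I-A. ∎

## 3. Algorithm without Sampling Violations

### 3.1 Distributed Online Algorithm

Let $\mathcal B_i$ be the family of $\kappa_i$-subsets of $\mathcal A_i$. Given $B=\bigcup_iB_i$ with $B_i\in\mathcal B_i$, and given $y\in\mathbb Y_D$, we define a random subset $R_y\subseteq B$ under either of two conditions.

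(a) If $D$ divides every $\kappa_i$, each agent independently keeps a uniform $(y_i\kappa_i)$-subset of $B_i$.

(b) If $\Lambda$ is a union of faces of $[0,1]^I$, the budgets and $D$ may be arbitrary. Each action of $B_i$ is kept independently with probability $y_i$.

In both cases, $y\in\Lambda$ implies $\ell(R_y)\in\Lambda$. For $B_i,O\in\mathcal B_i$, fix a bijection $\pi_{B_i,O}:B_i\to O$ that is the identity on $B_i\cap O$.

> **Algorithm 1: Distributed online algorithm (restricted sampling)**
>
> **Input:** weights satisfying (2), and a step-size $\eta$.
>
> Each agent starts with the uniform distribution $p_i$ on $\mathcal B_i$. For $t=1,\dots,T$:
>
> 1. Consider the chain on $\mathcal B_i$ that draws $O\sim p_i$ and a uniform $b\in B_i$, and moves from $B_i$ to $B_i-b+\pi_{B_i,O}(b)$. Each agent independently draws $B_i$ from a stationary distribution of its chain. The team executes $S^t=\bigcup_iB_i$.
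> 2. Select at most one tuple $(i,b,a,y)$. Each tuple with $b\in B_i$ and $a\in(\mathcal A_i\setminus B_i)+b$ has probability $w_{i,y}/M$. If none is selected, end the round.
> 3. Draw $R_y$ conditioned on $b\in R_y$, and sample $X^t=R_y-b+a$.
> 4. Agent $i$ multiplies $p_i(O)$ by $\exp(-\eta M(1-f^t(X^t)))$ for every $O$ with $\pi_{B_i,O}(b)=a$, and renormalizes.

A shared random seed can select $i$. Only agents with $y_j>0$ contribute to the sample, and no consensus step is needed.

### 3.2 Regret Analysis

**Theorem 1.** *Let $D$ be a mesh of $\Lambda$, and suppose that (a) or (b) holds. With $\eta=\sqrt{2\ln N/(MT)}$, Algorithm 1 never draws a violating sample, and*
$$\mathbb E[\mathcal R_T(\rho_D)]\le\kappa\sqrt{2MT\ln N}.$$
*In the played-sample model, a variant has no violation and satisfies*
$$\mathbb E[\mathcal R_T(\rho_D)]\le2(2\kappa^2M\ln N)^{1/3}T^{2/3}.$$

*Proof.* See Appendix I-B. ∎

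The bounds depend on neither $\Lambda$ nor $D$. Under (a), the ratio is at least $\rho(\Lambda)-1/D$, and it equals $\rho(\Lambda)$ for finite regions. Under (b), the choice $D=T$ gives the ratio $\rho(\Lambda)$ at an additional regret of at most one.

**Remark 1.** Algorithm 1 keeps tables of size $\binom{N_i}{\kappa_i}$. If $\Lambda$ is down-closed, the same guarantees are obtained in polynomial time per round, given the weights. For any $\Lambda$, the ratio $(1-3\varepsilon)\rho_D$ is obtained with tables of size $N^{\mathcal O(1/\varepsilon^2)}$. Both claims are proved in Appendix I-C.

## 4. Optimality of the Threshold

We next show that the ratio cannot be improved by more communication, more computation, or polynomially many more samples. Let $\kappa_{\min}=\min_i\kappa_i$.

**Theorem 2.** *For every sampling region $\Lambda$ and every $\varepsilon>0$, there are $c>0$ and an integer $m$ with the following property. For any budgets and $N_i=m\kappa_i$, there is a random normalized monotone submodular function $f$, with values in $[0,1]$ and $\mathrm{OPT}:=\max_{\mathcal I}f\ge c$, such that any algorithm that observes at most $Q$ non-violating samples of $f$ and executes $T$ feasible sets satisfies*
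$$\mathbb P\Big(\max_tf(S^t)>(\rho(\Lambda)+\varepsilon)\,\mathrm{OPT}\Big)\le(Q+T)\,I\,e^{-c\kappa_{\min}}.$$
*In particular, if $f^t=f$ for all $t$ and $Q+T\le\varepsilon e^{c\kappa_{\min}}/(2I)$, then $\mathbb E[\mathcal R_T(\rho(\Lambda)+2\varepsilon)]\ge c\varepsilon T/2$.*

*Proof.* See Appendix II. ∎

Thus no ratio above $\rho(\Lambda)$ admits a regret bound $\mathrm{poly}(N)\,T^{1-\Omega(1)}$. Like the classical bound $1-1/e$, the threshold concerns growing budgets, since enumeration is available when $\kappa$ is bounded.

## 5. Sampling within Coalitions

### 5.1 Local Samples with Prescribed Loads

Let $\mathcal H$ be a family of *coalitions* $E\subseteq[I]$ that covers $[I]$. Its fractional cover number is
$$\tau=\min\Big\{\sum_E\omega_E:\ \omega\ge0,\ \sum_{E\ni i}\omega_E\ge1\ \text{ for all }i\Big\}.$$
For the closed neighborhoods of a graph, $\tau$ is the fractional domination number.

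Let $L\subseteq[0,1]$ be a finite union of closed rational intervals, possibly points, with $1\in L$. Define
$$\Lambda(\mathcal H,L)=\{y\in(L\cup\{0\})^I:\ \operatorname{supp}y\subseteq E\text{ for some }E\in\mathcal H\},$$
$$\Pi(L)=e^{|L|}\prod_J(1+|J|).$$
Here $|\cdot|$ denotes length, and $J$ ranges over the components of $[0,1]\setminus(L\cup\{0\})$. Note that $2\le\Pi(L)\le e$.

**Theorem 3.** *For every $\mathcal H$ and $L$,*
$$\frac1{\rho(\Lambda(\mathcal H,L))}=\tau+\frac1{\Pi(L)-1}.$$

*Proof.* See Appendix III-B, which also gives explicit weights for Algorithm 1. ∎

The network and the loads therefore contribute separate additive terms. For $\tau=1$, the choices $L=[0,1]$ and $L=\{1\}$ recover the known values $1-1/e$ and $1/2$. A minimum load $s$, that is $L=[s,1]$, gives $1-e^{s-1}/(1+s)$. The list $L=\{1/k,2/k,\dots,1\}$ gives $1-(1+1/k)^{-k}$. This is the guarantee of the $k$-part local search in [13], which here appears as an exact threshold. The ratio $1-1/e$ survives only if one coalition contains every agent and every load is allowed.

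### 5.2 Local Samples with the Team Reward

Suppose now that the team may also observe the value of decisions that use every budget in full. This adds the single point $\mathbf 1$ to the region. The enlarged region satisfies (b).

**Theorem 4.** *Let $\theta\in(0,1]$ be the unique root of $2(\tau-1)(e^\theta-1-\theta)=1-\theta^2$. Then*
$$\rho\big(\Lambda(\mathcal H,[0,1])\cup\{\mathbf 1\}\big)=1-\frac1{1-\theta+e^\theta}.$$
*This value exceeds $1/2$, and it equals $1/2+(1+o(1))/(8\tau)$ as $\tau\to\infty$.*

*Proof.* See Appendix III-C. ∎

**Remark 2.** For $\tau\ge2-1/(e-1)$, neither local samples nor the team reward alone can exceed $1/2$. Together they exceed $1/2$ on every network.

## 6. Numerical Example

We evaluate the formulas on ring networks, as used in the experiments of [1]. With closed neighborhoods as coalitions, $\tau=I/3$. The table lists worst-case thresholds, not simulation results.

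| $I$ | $L=\{1\}$ | $L=[1/2,1]$ | $L=[0,1]$ | $L=[0,1]$ and team reward |
|---|---|---|---|---|
| 3 | 0.500 | 0.596 | 0.632 | 0.632 |
| 4 | 0.429 | 0.497 | 0.522 | 0.594 |
| 6 | 0.333 | 0.373 | 0.387 | 0.561 |
| 12 | 0.200 | 0.214 | 0.218 | 0.530 |

Load restrictions matter most on small rings. On large rings, access to the team reward has by far the larger effect.

## 7. Conclusion

We determined the optimal approximation ratio for every sampling region of Definition 1. The dual of one linear program gives the online algorithm, and its primal gives the hard instances. For sampling within coalitions, the network enters only through its fractional cover number. Regions containing over-budget loads, and the optimal regret rate in the played-sample model, are not settled here.

## Appendix I: Proofs Pertaining to Algorithm 1

### A. Proof of Lemma 1

The profile $(|x|+|y|)/I$ is feasible, so both programs have values in $[0,1]$. Concavity gives $\delta_i^D\le\delta_i$. Restricting profiles to the grid therefore shows that $\rho_D\le\rho(\Lambda)$.

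Conversely, let $h$ be an optimal grid profile. Extend it to $\hat h$ on $[0,1]^{2I}$ by rounding the coordinates independently and without bias to adjacent grid values, and taking the expectation. The slopes of $\hat h$ are averages of difference quotients of $h$, so $\hat h$ is monotone DR-submodular.

Fix $y\in\Lambda$ with $y_i>0$. Round $y_i$ up and the other coordinates at random, obtaining a grid point $z$. Since $y$ lies in a box of $\Lambda$ with grid corners, we have $z\in\Lambda$. With
$$s(z)=D[h(0,z)-h(0,z-e_i/D)],$$
we have $\partial_i^-\hat h(0,y)=\mathbb E s(z)$. The increment $h(e_i,\cdot)-h(0,\cdot)$ is at most $s(z)$ at $z$. By monotonicity, it is at most $(1+1/D)s(z)$ at $z-e_i/D$. Hence
$$\hat h(e_i,y)-\hat h(0,y)\le(1+1/D)\,\partial_i^-\hat h(0,y).$$
The function $\hat h$ is affine in each $x_i$ and concave along nonnegative directions. It follows that
$$H_0(x,y):=\hat h\Big(\frac{D}{D+1}x,\,y\Big)\ \text{ is }\Lambda\text{-stable},\qquad H_0(\mathbf 1,0)\ge\frac D{D+1},\qquad H_0(0,\mathbf 1)=\rho_D.\tag{3}$$
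Normalizing $H_0$ gives the upper bound in i). If $\Lambda$ is finite, all its points are grid points, so $\hat h$ itself is stable.

The grid profiles form a polyhedral cone. By linear programming duality, there are $w\ge0$ and $\nu\in\mathbb R$ such that the minimum of
$$h(0,\mathbf 1)+\sum w_{i,y}\delta_i^D(h,y)+\nu(1-h(\mathbf 1,0))$$
over this cone equals $\rho_D$. Homogeneity forces $\nu=\rho_D$ and gives (2). Substituting $h(x,y)=y_i$ into (2) gives $\sum_yw_{i,y}\le1$. ∎

### B. Proof of Theorem 1

Since $\ell(X^t)=\ell(R_y)$, no sample is violating.

We prove the regret bound in a form that also covers Remark 1. Let each $\mathcal A_i$ be split into blocks $C$, with budgets $k_C$ summing to $\kappa_i$. Each block has its own distribution $p_C$ and its own independent chain on the $k_C$-subsets of $C$. In Step 2, $a$ must lie in the block of $b$. The comparator $O$ has $k_C$ actions in each block. Steps 2–4 are run with probability $\gamma\in(0,1]$, and $M$ is replaced by $M/\gamma$ in Step 4. Algorithm 1 has one block per agent and $\gamma=1$; by monotonicity, its optimal comparator may be taken of this form.

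Fix a round, write $f=f^t$, and let $B$ be the set drawn in Step 1. Put
$$U_y(b,a)=\mathbb E[f(R_y-b+a)\mid b\in R_y].$$
For a block $C\subseteq\mathcal A_i$ and a $k_C$-subset $P\subseteq C$, define
$$\Gamma_C(P)=\sum_yw_{i,y}\sum_{b\in B\cap C}\big[U_y(b,\pi_{B\cap C,P}(b))-U_y(b,b)\big].$$

*Step 1: the comparator's exchanges bound the shortfall.* Let $O_i=O\cap\mathcal A_i$ and
$$h(x,y)=\mathbb E f\Big(R_y\cup\bigcup_{i:x_i=1}O_i\Big).$$
This is a grid profile. Under (a), realize $R_y$ as a union of prefixes of independent random orderings of the sets $B_j$. The expected gain from lengthening a prefix decreases as other coordinates grow, by submodularity. It also decreases with the length of that prefix, by submodularity and exchangeability. Under (b), the derivative in $y_j$ is a sum of expected marginal values, each nonincreasing in $(x,y)$. In both cases, the increments in $x_j$ are expected marginal values of $O_j$.

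Fix $i$ and $y$ with $y_i>0$, and let $\pi:B_i\to O_i$ combine the bijections of the blocks. For $b\in B_i$, the law of $R_y-b$ given $b\in R_y$ can be realized inside an unconditioned copy of $R_y$. Under (b), delete $b$. Under (a), delete $b$ if it is present, and otherwise delete a uniform element of $R_y\cap B_i$. Submodularity and monotonicity then give
$$\sum_{b\in B_i}\mathbb E[f(\pi(b)\mid R_y-b)\mid b\in R_y]\ge\sum_{o\in O_i}\mathbb E f(o\mid R_y)\ge h(e_i,y)-h(0,y).$$
Moreover,
$$\sum_{b\in B_i}\mathbb E[f(b\mid R_y-b)\mid b\in R_y]\le D[h(0,y)-h(0,y-e_i/D)].$$
Indeed, under (a) the left side is $\kappa_i$ times the expected gain of the last element of the prefix. Under (b) it is the derivative in $y_i$. Concavity gives the inequality in either case.

Subtract the two displays, sum with weights $w_{i,y}$, and apply (2). This yields
$$\sum_C\Gamma_C(O\cap C)\ge\rho_Df(O)-f(B).\tag{4}$$

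*Step 2: the learner's exchanges have zero mean.* Let $\Phi_i(B)=\sum_y(w_{i,y}/y_i)\,\mathbb E f(R_y)$. Since $\mathbb P(b\in R_y)=y_i$,
$$\Phi_i(B-b+a)-\Phi_i(B)=\sum_yw_{i,y}[U_y(b,a)-U_y(b,b)].$$
Thus $\sum_Pp_C(P)\Gamma_C(P)$ is $k_C$ times the expected change of $\Phi_i$ in one step of the chain of block $C$. Given the past and the other blocks, $B\cap C$ is stationary for that chain. Therefore
$$\mathbb E\sum_Pp_C(P)\Gamma_C(P)=0.\tag{5}$$

*Step 3: exponential weights.* Step 4 of the algorithm uses the loss
$$\lambda_C(P)=(M/\gamma)(1-f(X^t))$$
if the selected tuple has $b\in C$ and $\pi_{B\cap C,P}(b)=a$, and the loss zero otherwise. Given the past and $B$, the mean of this loss is $-\Gamma_C(P)$ plus a term independent of $P$. Its second moment is at most $k_CM/\gamma$.

For nonnegative losses on $n$ experts, exponential weights satisfies
$$\sum_t\langle p^t,\lambda^t\rangle-\sum_t\lambda^t(P)\le\frac{\ln n}\eta+\frac\eta2\sum_t\langle p^t,(\lambda^t)^2\rangle$$
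for every expert $P$ [18, proof of Theorem 3.1]. Here $\ln n\le k_C\ln N$. Taking expectations and using (5),
$$\sum_t\mathbb E\,\Gamma_C^t(O\cap C)\le k_C\Big(\frac{\ln N}\eta+\frac{\eta MT}{2\gamma}\Big).$$
Choose $\eta=\sqrt{2\gamma\ln N/(MT)}$ and sum over the blocks. By (4), the sets drawn in Step 1 have expected $\rho_D$-regret at most $\kappa\sqrt{2MT\ln N/\gamma}$. Taking $\gamma=1$ proves the first bound.

In the played-sample model, execute $X^t$ whenever a sample is drawn. This costs at most $\gamma T$ more. The choice $\gamma=\min\{1,(2\kappa^2M\ln N/T)^{1/3}\}$ proves the second bound, which is trivial when $\gamma=1$. ∎

### C. Proof of the Claims in Remark 1

Suppose that $\Lambda$ is down-closed. Give agent $i$ exactly $\kappa_i$ blocks of budget one, each a copy of $\mathcal A_i$, and evaluate a set of copies through its set of underlying actions. This preserves monotonicity, submodularity and the optimum. Repeated actions only lower the load, so no violation occurs. There are $M$ pairs $(b,a)$, and each block has at most $N$ experts, so the preceding proof gives the same bounds. The stationary distribution of a block is $p_C$ itself.

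For general $\Lambda$, let $k=\lceil\varepsilon^{-2}\rceil$. Keep one block if $\kappa_i<2k$. Otherwise write $\kappa_i=\sum_Ck_C$ with $k\le k_C<2k$, and split $\mathcal A_i$ uniformly at random into blocks whose sizes are roundings of $k_CN_i/\kappa_i$. The hypergeometric variable $|O_i\cap C|$ has mean and variance at most $k_C+1$. Its expected excess over $k_C$ is therefore at most
$$1+\sqrt{k_C+1}\le3\varepsilon k_C.$$
Delete the excess at random. By symmetry, each action of $O$ survives with probability at least $1-3\varepsilon$. By submodularity, the surviving set retains at least this fraction of each $f^t(O)$ in expectation. Complete it to a comparator for the blocks and apply Appendix I-B. Each table has at most $N^{2k}$ entries. ∎

## Appendix II: Proof Pertaining to the Lower Bound

We prove Theorem 2. Write $\rho=\rho(\Lambda)$. Choose a large mesh $D$ and a small $\zeta>0$ such that
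$$\rho+7I^2\zeta\le(\rho+\varepsilon)\Big(\frac D{D+1}-\zeta\Big),\tag{6}$$
and take $H_0$ from (3), on the domain $[0,1]^{2I}$. We modify $H_0$ so that the first few optimal actions imitate ordinary ones wherever this raises the value. Stability will ensure that they do so at every admissible load.

### A. Smoothing

Let $\xi_1,\dots,\xi_I$ be independent, with a smooth density supported in $[1-2\sigma,1-\sigma]$. On $[0,1]^I\times[0,1+\sigma]^I$, define
$$H(x,y)=\mathbb E H_0\big(x,(\xi_iy_i)_i\big)+2\zeta|y|.$$
The function $H_0$ is a finite sum of products of univariate piecewise linear functions. Averaging makes each factor in $y_i$ smooth for $y_i>0$, and the factor is affine near zero. Thus $H$ is smooth. It is also monotone DR-submodular, so $\nabla H\ge0$ and $\nabla^2H\le0$ entrywise.

Put $g_i=\partial_{y_i}H-\partial_{x_i}H$. For $y\in\Lambda$ with $y_i>0$, diminishing returns and Lipschitz continuity give
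$$\partial_{y_i}H(0,y)\ge(1-2\sigma)\,\partial_i^-H_0(0,y)+2\zeta,$$
$$\partial_{x_i}H(0,y)\le H_0(e_i,y)-H_0(0,y)+\mathcal O(\sigma),$$
uniformly in $y$. By stability, we can fix $\sigma>0$ so that
$$g_i(0,y)\ge\zeta\quad\text{for all }y\in\Lambda\text{ with }y_i>0.\tag{7}$$
We also have $H(\mathbf 1,0)\ge D/(D+1)$ and $H(0,\mathbf 1)\le\rho+2I\zeta$.

### B. Hiding the Optimal Actions

Let $K\ge1$ bound the absolute values of the entries of $\nabla^2H$, and put $\nu=\zeta/(8IK)$. Let $\chi$ be a smooth nondecreasing function that is zero on $(-\infty,0]$ and one on $[1,\infty)$, with $\chi'\le2$. For $0<r\le\sigma/2$, define
$$\varphi(s)=\chi\Big(1+\frac\nu2\ln\frac{2s}\zeta\Big),\qquad\psi(s)=\int_0^s\big(1-\chi(v/r-1)\big)\,dv,$$
with $\varphi(s)=0$ for $s\le0$. These functions have the following properties.

- $\varphi=1$ on $[\zeta/2,\infty)$, and $\varphi=0$ on $(-\infty,\zeta']$ for $\zeta'=(\zeta/2)e^{-2/\nu}$. Also $|s\varphi'(s)|\le\nu$.
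- $\psi(s)=s$ on $[0,r]$. For $s\ge0$, we have $0\le\psi(s)\le\min\{s,2r\}$, $0\le\psi'\le1$ and $\psi''\le0$.

For $z=(x,y)\in[0,1]^{2I}$, set
$$u_i(z)=\varphi(g_i(z))\,\psi(x_i),\qquad\tilde z=(x-u,\,y+u),\qquad G(z)=H(\tilde z).$$
The point $\tilde z$ lies in the domain of $H$. In what follows, the constants in $\mathcal O(r)$ depend on $H$ and $\varphi$ but not on $r$ or $z$.

Let $e_i$ now denote the unit vector of the coordinate $x_i$. Then
$$\nabla u_i=\varphi(g_i)\psi'(x_i)e_i+\mathcal O(r).$$
Since $\varphi\psi'\in[0,1]$, the Jacobian $J$ of $z\mapsto\tilde z$ is within $\mathcal O(r)$ of a matrix with entries in $[0,1]$. Hence $\nabla G\ge-\mathcal O(r)$. The chain rule also gives
$$\nabla^2G=J^\top\nabla^2H(\tilde z)J+\sum_ig_i(\tilde z)\nabla^2u_i,$$
$$\nabla^2u_i=\varphi(g_i)\psi''e_ie_i^\top+\varphi'(g_i)\psi'\big(e_i\nabla g_i^\top+\nabla g_ie_i^\top\big)+\mathcal O(r).$$

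The entries of $J^\top\nabla^2H(\tilde z)J$ are at most $\mathcal O(r)$. For the other terms, note that $g_i(\tilde z)=g_i(z)+\mathcal O(r)$. If $\varphi(g_i(z))>0$, then $g_i(z)>\zeta'$, so $g_i(\tilde z)\ge0$ for small $r$. The term containing $\psi''$ is therefore nonpositive.

Next, $|g_i(\tilde z)\varphi'(g_i(z))|\le\nu+\mathcal O(r)$, and the entries of $\nabla g_i$ are at most $2K$ in absolute value. Hence every entry of $\nabla^2G$ is at most
$$4IK\nu+\mathcal O(r)=\zeta/2+\mathcal O(r).$$
For small $r$, it follows that
$$F(z)=G(z)+q(|z|),\qquad q(s)=\zeta\big((2I+1)s-s^2/2\big),$$
is monotone DR-submodular, because $q'\ge\zeta$ and $q''=-\zeta$ on $[0,2I]$. Also $F(0)=0$, and $0\le q\le4I^2\zeta$ on this interval.

Decrease $r$ further if necessary. Then
$$F(\mathbf 1,0)\ge\frac D{D+1}-\zeta,\qquad F(x,y)\le\rho+7I^2\zeta\quad\text{if }x\preceq r\mathbf 1.\tag{8}$$
Moreover, suppose that $x\preceq r\mathbf 1$ and $s=x+y\in\Lambda$. If $s_i>0$, then (7) gives $g_i(x,y)\ge\zeta-\mathcal O(r)\ge\zeta/2$, so $u_i=x_i$. If $s_i=0$, then $u_i=x_i=0$. Thus $\tilde z=(0,s)$, and
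$$F(x,y)=H(0,s)+q(|s|).\tag{9}$$
In this case, the value depends only on the load.

### C. Completing the Proof of Theorem 2

Take $m=\lceil2/r\rceil$, and draw a uniform $\kappa_i$-subset $O_i\subseteq\mathcal A_i$ for each agent. For a set $S$, put
$$x_i(S)=\frac{|S\cap O_i|}{\kappa_i},\qquad y_i(S)=\min\Big\{1,\frac{|(S\cap\mathcal A_i)\setminus O_i|}{\kappa_i}\Big\},\qquad f(S)=\frac{F(x(S),y(S))}{F(\mathbf 1,\mathbf 1)}.$$
Capping coordinates preserves monotone DR-submodularity. Thus $f$ is normalized, monotone and submodular, with values in $[0,1]$. Its optimum does not depend on the draw, and it is at least $F(\mathbf 1,0)/F(\mathbf 1,\mathbf 1)$.

For a fixed feasible $S$, the variable $x_i(S)$ is a mean of $\kappa_i$ binary values sampled without replacement, and its expectation is at most $r/2$. Such a mean exceeds its expectation by $s$ with probability at most $e^{-2\kappa_is^2}$ [19]. Hence
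$$\mathbb P\big(x(S)\not\preceq r\mathbf 1\big)\le Ie^{-r^2\kappa_{\min}/2}.$$

Fix the algorithm's randomness. Run it with every sample answered by the right side of (9), divided by $F(\mathbf 1,\mathbf 1)$. This reference run is independent of the sets $O_i$ and involves at most $Q+T$ feasible sets. Except with probability $(Q+T)Ie^{-r^2\kappa_{\min}/2}$, all of them satisfy $x(S)\preceq r\mathbf 1$.

On that event, (9) and induction show that the true run coincides with the reference run. By (6) and (8), each executed set then has value at most $(\rho+\varepsilon)\mathrm{OPT}$. This proves the probability bound with
$$c=\min\{r^2/2,\ F(\mathbf 1,0)/F(\mathbf 1,\mathbf 1)\}.$$
If the failure probability is at most $\varepsilon/2$, the expected reward per round is at most $(\rho+3\varepsilon/2)\mathrm{OPT}$. The regret bound follows. ∎

## Appendix III: Proofs Pertaining to Coalitions

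### A. Two Tools

Let $\omega$ be an optimal fractional cover. A normalized monotone submodular function $\phi$ on $[I]$ satisfies $\phi(E)\ge\sum_{i\in E}\phi(i\mid[i-1])$, and hence $\sum_E\omega_E\phi(E)\ge\phi([I])$. Every profile or grid profile therefore obeys
$$\sum_E\omega_E\big[h(\mathbf 1_E,y)-h(0,y)\big]\ge h(\mathbf 1,0)-h(0,y).\tag{10}$$

By duality, there is a probability vector $p$ on $[I]$ with $\sum_{i\in E}p_i\le1/\tau$ for every $E\in\mathcal H$. We use it to build profiles.

**Lemma 2.** *Let $k$ and $a-k$ be one-agent profiles. Then*
$$h(x,y)=\sum_ip_i\,k(x_i,y_i)+\min\Big\{\sum_ip_i\,(a-k)(x_i,y_i),\ \frac{(a-k)(0,1)}\tau\Big\}$$
*is a profile. If $y$ is supported in a coalition and $y_i>0$, then $\delta_i(h,y)\le p_i\,\delta_1(a,y_i)$. Also, $\delta_i(h,\mathbf 1)\le p_i\,\delta_1(k,1)$.*

*Proof.* Sums and truncations preserve monotone DR-submodularity. If $y$ is supported in a coalition, the first argument of the minimum does not exceed the second at any point $(0,y')$ with $y'\preceq y$. So $h=\sum_jp_ja(x_j,y_j)$ at those points, while $h\le\sum_jp_ja(x_j,y_j)$ everywhere. This gives the first inequality.

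At $(0,\mathbf 1)$, the minimum equals its second argument, because $\tau\ge1$. It contributes zero to the increment in $x_i$ and a nonnegative amount to the left derivative in $y_i$. This gives the second inequality. ∎

### B. Proof of Theorem 3

Fix a mesh $D$, and list the grid points of $L\cup\{0\}$ as $0=t_0<\dots<t_n=1$. Define
$$\Delta_j=t_j-t_{j-1},\qquad\Pi_j=\prod_{l\le j}(1+\Delta_l),\qquad\Pi=\Pi_n\ge2,\qquad Z=(\Pi-1)\tau+1.$$
We show that $\rho_D=\rho^*:=(\Pi-1)/Z$. Since $\Pi\to\Pi(L)$ as $D\to\infty$, the theorem then follows from Lemma 1.

*Lower bound.* Let $c_j=\Pi_j-\Pi_{j-1}=\Pi_{j-1}\Delta_j$. Then $\sum_jc_j=\Pi-1$, and summation by parts gives $\sum_jc_jt_j=1$.

Take any grid profile $h$ and any coalition $E$, and put
$$G(t)=h(0,t\mathbf 1_E),\qquad P(t)=h(\mathbf 1_E,t\mathbf 1_E),\qquad\delta_{E,j}=\sum_{i\in E}\delta_i^D(h,t_j\mathbf 1_E).$$
Both $G$ and $P$ are concave on the grid. By diminishing returns, the increments in the coordinates $x_i$, $i\in E$, sum to at least $P(t_j)-G(t_j)$. Likewise, the backward differences in the coordinates $y_i$ sum to at most $G(t_j)-G(t_j-1/D)$. Concavity of $G$ now gives
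$$\delta_{E,j}\ge P(t_j)-G(t_j)-\frac{G(t_j)-G(t_{j-1})}{\Delta_j}.$$
Multiply by $c_j$ and sum over $j$. The terms in $G$ telescope, and concavity of $P$ yields
$$\Pi\,G(1)+\sum_jc_j\delta_{E,j}\ge\sum_jc_jP(t_j)\ge(\Pi-2)P(0)+P(1).$$
Subtract $G(1)$ from both sides. Then use $G(1)\le h(0,\mathbf 1)$ on the left, and $P(1)-G(1)\ge h(\mathbf 1_E,\mathbf 1)-h(0,\mathbf 1)$ on the right. Sum with weights $\omega_E$, and apply (10) at $y=0$ and $y=\mathbf 1$. The result is
$$Z\,h(0,\mathbf 1)+\sum_{E,j}\omega_Ec_j\delta_{E,j}\ge(\Pi-1)\,h(\mathbf 1,0).$$
Thus $\rho_D\ge\rho^*$, with the weights $w_{i,t_j\mathbf 1_E}=\omega_Ec_j/Z$ for $i\in E$.

*Upper bound.* Let $v$ be the piecewise linear function with $v(t_j)=1/\Pi_j$. Its slope on $(t_{j-1},t_j)$ is $-v(t_j)$, so it is convex and decreasing. Put $\mu=\Pi/Z\le1$ and
$$a(x,y)=\mu\big[1-(1-x)v(y)\big]+(1-\mu)(x+y),\qquad k(x,y)=(1-\rho^*)x.$$
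Since $\mu v(1)+1-\mu=1-\rho^*$, the increment of $a-k$ in $x$ is $\mu(v(y)-v(1))$. This is nonnegative and nonincreasing. The function $a-k$ is also nondecreasing and concave in $y$, so it is a profile.

We have $\delta_1(a,t_j)=0$ for every $j\ge1$. The profile $h$ of Lemma 2 therefore satisfies all grid constraints. Finally, $(a-k)(1,0)=\rho^*$ and $(a-k)(0,1)=1-1/Z=\tau\rho^*$. Hence $h(\mathbf 1,0)=1$ and $h(0,\mathbf 1)=\rho^*$, which proves $\rho_D\le\rho^*$. ∎

### C. Proof of Theorem 4

The difference between the two sides of the equation for $\theta$ is increasing, negative at zero and nonnegative at one. So the root exists and is unique. Put $\beta=1/(1-\theta+e^\theta)$ and
$$n^*(t)=\begin{cases}\beta(1-\theta+e^{\theta-t}),&0\le t\le\theta,\\ \beta(2-t),&\theta\le t\le1,\end{cases}\qquad W^*(t)=\int_0^tn^*(s)\,ds.$$
The function $n^*$ is convex and continuously differentiable. It satisfies $n^*(0)=1$ and
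$$n^*(t)+(n^*)'(t)=\beta\big(1-\max\{t,\theta\}\big).\tag{11}$$
Integrating $n^*$ and using the equation for $\theta$ gives
$$W^*(1)=\beta\Big[e^\theta-\theta+\frac{1-\theta^2}2\Big]=\beta+\tau(1-2\beta).\tag{12}$$

*Upper bound.* Take
$$a(x,y)=W^*(y)+x\,n^*(y),\qquad k(x,y)=\beta(2x+y-xy).$$
The function $k$ is a profile. The increment of $a-k$ in $x$ is $n^*(y)-\beta(2-y)$. Its derivative in $y$ is $n^*-\beta$ at $x=0$, and is given by (11) at $x=1$. These three functions are nonnegative and nonincreasing, so $a-k$ is a profile.

We have $\delta_1(a,y)=0$ for all $y>0$, and $\delta_1(k,1)=0$. The profile $h$ of Lemma 2 is therefore stable on the whole region. By (12), its truncation level is $1-2\beta$. Hence $h(\mathbf 1,0)=1$ and $h(0,\mathbf 1)=1-\beta$.

*Lower bound.* Let $h$ be stable with $h(\mathbf 1,0)=1$, and suppose that $b:=1-h(0,\mathbf 1)>\beta$. Subsets of coalitions are admissible supports. By moving weight to subsets, we may assume that $\sum_{E\ni i}\omega_E=1$ for every $i$, while $\sum_E\omega_E=\tau$.

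Let $s_i=\partial_i^-h(0,\mathbf 1)$. Stability at $\mathbf 1$ gives
$$\sum_is_i\ge h(\mathbf 1,\mathbf 1)-h(0,\mathbf 1)\ge b,$$
and diminishing returns gives
$$h(0,y)\le1-b-\sum_is_i(1-y_i).\tag{13}$$
Define
$$W(t)=\sum_E\omega_E\,h(0,t\mathbf 1_E),\qquad P(t)=\sum_E\omega_E\,h(\mathbf 1_E,t\mathbf 1_E),\qquad n=P-W.$$
By (13) and (12),
$$W(1)\le\tau(1-b)-(\tau-1)b<\tau-(2\tau-1)\beta=W^*(1).\tag{14}$$
Diminishing returns, (10) and (13) also give
$$n(0)\ge1,\qquad n(t)\ge1-h(0,t\mathbf 1)\ge b(2-t).$$
Thus $n\ge n^*$ at zero and on $[\theta,1]$.

The left derivative of $t\mapsto h(0,t\mathbf 1_E)$ is at least $\sum_{i\in E}\partial_i^-h(0,t\mathbf 1_E)$. Stability at $t\mathbf 1_E$ therefore implies $W'\ge n$, that is, $(e^tW)'\ge e^tP$ almost everywhere. Put
$$A_0=\int_0^\theta e^t(1-t/\theta)\,dt,\qquad A_1=\int_0^\theta e^t(t/\theta)\,dt<e^\theta.$$
Since $P$ is concave, $e^\theta W(\theta)\ge A_0P(0)+A_1P(\theta)$. Equivalently,
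$$(e^\theta-A_1)W(\theta)\ge A_0\,n(0)+A_1\,n(\theta).$$
The pair $(W^*,n^*)$ satisfies this with equality, because $(W^*)'=n^*$ and $W^*+n^*$ is affine on $[0,\theta]$ by (11). Hence $W(\theta)\ge W^*(\theta)$. Integrating $W'\ge n\ge n^*$ over $[\theta,1]$ gives $W(1)\ge W^*(1)$, which contradicts (14). The threshold is therefore $1-\beta$.

Finally, write $z=e^\theta-1-\theta>0$, so that $1-\beta=1-1/(2+z)>1/2$. As $\tau\to\infty$, the equation for $\theta$ gives $\theta\to0$ and $z=(1+o(1))/(2\tau)$. This proves the asymptotic formula. ∎
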